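# Truthful Mechanisms for Additively Separable Hedonic Games with Coalitions of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When valuations are non-negative, an additively separable hedonic game poses no incentive problem until the size of the coalitions is limited. We study the social welfare that randomized mechanisms without payments can guarantee when $n$ agents must be divided into coalitions of size at most $k$.

For valuations in $\{0,1\}$, we prove that the optimal approximation ratio is $\min\{\sqrt k,\,n/k\}$, up to a factor $O(\sqrt{\log k})$, in three settings:

- strategyproofness in expectation, when the agents form two known sides and value only the other side;
- Bayesian incentive compatibility, for arbitrary games with a known prior that is independent across agents;
- arbitrary games without a prior, when a lie may multiply an agent's expected utility by at most $e$.

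These bounds extend to values in $\{0\}\cup[1,R]$ (for finitely supported priors), with $R+\sqrt{Rk}$ in place of $\sqrt k$.

For exact strategyproofness in expectation on arbitrary $\{0,1\}$ games, a random partition is optimal up to a constant factor once $k^3\ge n^2\ln n$. For smaller $k$ a gap remains: we achieve ratio $O(n^{4/9})$ for every $k$, while the lower bound for the worst $k$ is $\Omega((n/\log n)^{1/3})$. The lower bound is unconditional, and no restriction is placed on the running time of the mechanisms.

## 1 Introduction

Pupils are divided into classes, passengers into vehicles, and employees into project teams. In each case people care about who is placed with them, and a group has limited room. The organizer has to ask for their preferences and can rarely charge them for the result.

Hedonic games [10] describe such situations. In an *additively separable hedonic game* (ASHG) [4], each agent assigns a number to every other agent and adds these numbers over her coalition. Flammini, Monaco and Zhang [15] asked how well a mechanism without payments can approximate the maximum social welfare when the numbers are private. For ASHGs with non-negative valuations their answer is the grand coalition, which is optimal and ignores the declarations. They left open what happens when coalition sizes are constrained, and what happens when valuations are random.

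A size limit $k$ makes the problem nontrivial even for values in $\{0,1\}$. Two strategyproof mechanisms are readily available. The maximum matching mechanism of [15] has ratio at most $k$, and a random partition has ratio $O(n/k)$. For $k=\sqrt n$, both lose a factor $\Theta(\sqrt n)$ on a disjoint union of $k$-cliques. To our knowledge, no asymptotically better truthful guarantee was known, nor any lower bound growing with $k$.

**Our Contribution.** We consider *$R$-bounded valuations*, with values in $\{0\}\cup[1,R]$. *Simple valuations* are the case $R=1$. All our mechanisms are randomized, and incentives refer to expected utility.

We first prove the lower bound
$$\Omega\Big(\min\Big\{\frac nk,\ R+\sqrt{Rk/\log k}\Big\}\Big).$$
It holds for two-sided games and under Bayesian incentive compatibility. It persists if lies that gain only a constant factor are tolerated.

We then achieve ratio $O(\min\{n/k,\ R+\sqrt{Rk}\})$ in three ways:

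1. With a strategyproof mechanism for two-sided games. These include the Bakers and Millers scenario [3], which motivates simple valuations in [15].
2. With a Bayesian incentive compatible mechanism for arbitrary games, given any finitely supported prior that is independent across agents.
3. With a prior-free mechanism for arbitrary games in which no lie gains more than a factor $e$.

The three results rest on one welfare theorem. We maximize the product of the utilities twice: once over all partitions, and once over partitions that separate the members of a random set of agents. We show that an even mixture of the two solutions approximates the maximum *sum* of the utilities within $O(R+\sqrt{Rk})$.

Exact strategyproofness on arbitrary games is harder, because an agent may lie in order to follow another strategic agent. We remove this incentive with a lottery in which any two agents whose declarations are used meet with the same fixed probability. For simple valuations this gives ratio $O(n^{4/9})$ for every $k$. Here our bounds match for $k^3\ge n^2\ln n$, but not for all smaller $k$. Table 1 collects the results.

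**Related Work.** Approximate mechanism design without money was initiated by Procaccia and Tennenholtz [17]. The paper [15] and its journal version [13] apply it to additively separable and fractional hedonic games. Their matching mechanism builds on Dughmi and Ghosh [9]. Later work treats friends and enemies games [14] and the weaker requirement of non-obvious manipulability [11].

The closest model is that of Wright and Vorobeychik [18], who study team formation with non-negative additive valuations and size constraints. They establish incentive and fairness properties of several mechanisms and compare their welfare experimentally. With known valuations, bounded coalitions have been studied with respect to approximation algorithms [16], exact algorithms [12] and stability [5].

We use three earlier ideas. The first is the partial allocation mechanism of Cole, Gkatzelis and Goel [8], which makes the maximization of a product of utilities truthful by withholding part of each allocation. Lemma 1 is their argument, and Section 5 adapts it to agents who value one another's presence. The second is the random splitting of agents into two roles [1, 2]. The third is measuring manipulability by a multiplicative factor, the incentive ratio of [7].

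**Paper organization.** Section 2 contains the model and two tools. Section 3 proves the lower bound, the welfare theorem and the prior-free result. Sections 4, 5 and 6 treat two-sided, random and simple valuations. Section 7 discusses what remains open.

| Games | Incentive requirement | L. B. | U. B. |
|---|---|---|---|
| Two-sided | strategyproof | $\Omega(\ell)$ | $O(\min\{\sqrt k,n/k\})$ |
| Arbitrary, independent prior | Bayesian | $\Omega(\ell)$ | $O(\min\{\sqrt k,n/k\})$ |
| Arbitrary | $e$-strategyproof | $\Omega(\ell)$ | $O(\min\{\sqrt k,n/k\})$ |
| Arbitrary | strategyproof | $\Omega(\ell)$ | $O(\min\{k,n/k,n^{4/9}\})$ |

*Table 1: Lower bounds (L. B.) and upper bounds (U. B.) for randomized mechanisms and simple valuations, where $\ell=\min\{\sqrt{k/\ln k},\,n/k\}$.*

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of agents and let $k$ be an integer with $2\le k\le n$. An *outcome* is a partition $\mathcal C$ of $N$ into coalitions of size at most $k$. We write $\mathcal C^i$ for the coalition of agent $i$. She has a private valuation $v_i:N\to\mathbb R$ with $v_i(i)=0$, and her utility is $u_i(\mathcal C)=\sum_{j\in\mathcal C^i}v_i(j)$. The social welfare is $SW(\mathcal C)=\sum_i u_i(\mathcal C)$, and $\mathtt{OPT}$ is its maximum over outcomes.

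For a public parameter $R\ge1$, we distinguish four classes of valuations.

- *Bounded* (or *$R$-bounded*): all values lie in $\{0\}\cup[1,R]$.
- *Two-sided*: the valuations are bounded, $N$ is publicly divided into two sides, and all values within a side are zero.
- *Random*: the valuations are bounded and drawn from a known prior $P=P_1\times\dots\times P_n$ of finite support. The values of a single agent may be arbitrarily correlated.
- *Simple*: all values lie in $\{0,1\}$.

Declarations belong to the class under consideration, and in the random case to the support of the prior. Throughout the paper,
$$\rho=R+\sqrt{Rk}.$$

A mechanism $\mathcal M$ maps declarations $\mathbf d$ to a lottery over outcomes. For $\beta\ge1$, it is *$\beta$-strategyproof* if, for all $i$, $v_i$, $d_i$ and $\mathbf d_{-i}$,
$$\beta\cdot\mathbb E[u_i(\mathcal M(v_i,\mathbf d_{-i}))]\ \ge\ \mathbb E[u_i(\mathcal M(d_i,\mathbf d_{-i}))].$$
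It is *$\beta$-Bayesian incentive compatible* ($\beta$-BIC) if the inequality holds when the expectations are also taken over $\mathbf d_{-i}\sim P_{-i}$. For $\beta=1$ we say *strategyproof* and *BIC*.

A mechanism has approximation ratio at most $r$ if $\mathtt{OPT}\le r\,\mathbb E[SW]$ at every truthful profile. Under a prior, both sides are averaged over the prior. A $\beta$-strategyproof mechanism of ratio $r$ is $\beta$-BIC with ratio at most $r$ under every prior on its class. Hence Bayesian lower bounds also apply to $\beta$-strategyproof mechanisms.

**Graph representation.** If $v_i(j)>0$, we call $j$ a *friend* of $i$ and draw an arc $(i,j)$ of weight $v_i(j)$. The welfare is the total weight of the arcs inside coalitions. A valuation without friends is *null*.

**Nash points.** Let $Y$ be a polytope, and let $(U_\theta)$ be finitely many non-negative linear functions on $Y$, none identically zero. Given weights $q_\theta>0$, a *Nash point* is a maximizer $y$ of $\prod_\theta U_\theta(y)^{q_\theta}$. Empty products equal $1$.

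By averaging, some point makes all the $U_\theta$ positive, so they are all positive at a Nash point $y$. Differentiating the logarithm of the product at $y$ in the direction of another point gives
$$\sum_\theta q_\theta\left(\frac{U_\theta(y')}{U_\theta(y)}-1\right)\le0\qquad\text{for every }y'\in Y.\tag{1}$$

As a special case, let each agent $i$ declare a non-negative function $a_i$ on a fixed finite set of alternatives, extended linearly to lotteries. A *Nash lottery* $y(\mathbf a)$ maximizes the product of those $a_i$ that are not identically zero. Let $\Pi_i$ be this product with agent $i$ omitted. Her *retention factor* is
$$f_i(\mathbf a)=\frac{\Pi_i(y(\mathbf a))}{\max_{y'}\Pi_i(y')}.$$

**Lemma 1** ([8])**.** *We have $1/e\le f_i(\mathbf a)\le1$. Moreover, if $\mathbf a'$ differs from $\mathbf a$ only in the declaration of $i$, then*
$$f_i(\mathbf a)\,a_i(y(\mathbf a))\ \ge\ f_i(\mathbf a')\,a_i(y(\mathbf a')).$$

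*Proof.* If $a_i\equiv0$, then $f_i(\mathbf a)=1$ and both sides of the inequality vanish. Otherwise $y=y(\mathbf a)$ maximizes $a_i\Pi_i$. This gives the inequality, because $\Pi_i$ does not depend on the declaration of $i$.

Clearly $f_i\le 1$. Let $y'$ maximize $\Pi_i$. Summing over the factors $j$ of $\Pi_i$ and using $\ln x\le x-1$ and (1), we get
$$\ln\frac1{f_i(\mathbf a)}\le\sum_{j}\left(\frac{a_j(y')}{a_j(y)}-1\right)\le1-\frac{a_i(y')}{a_i(y)}\le1.\qquad\square$$

**Lemma 2.** *If $X$ is a sum of independent Bernoulli variables, $\mu=\mathbb E[X]$, and $a\ge1$, then $\mathbb E[\min\{X,a\}]\ge\mu a/(\mu+a)$.*

*Proof.* Write $X=\sum_iZ_i$. When $X\ge1$ we have $X-1+a\ge\max\{X,a\}$, and so $Xa/(X-1+a)\le\min\{X,a\}$. Therefore, for every value of $X$,
$$\min\{X,a\}\ \ge\ \sum_i Z_i\,\frac{a}{(X-Z_i)+a}.$$
Since $Z_i$ and $X-Z_i$ are independent, Jensen's inequality bounds the expectation of the $i$-th term from below by $\mathbb E[Z_i]\,a/(\mu+a)$. $\square$

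## 3 Bounded valuations

We begin with the lower bound. A few agents value every member of a set $B$ highly, while many others have only a few friends in $B$. No outcome serves the latter well. Since they can imitate the former, a truthful mechanism cannot serve the former well either.

**Theorem 3.** *Let $n\ge k\ge2$, $R\ge1$ and $\beta\ge 1$, and put*
$$\ell=\min\Big\{\frac nk,\ \max\big\{R,\sqrt{Rk/\ln k}\big\}\Big\}.$$
*There are a division into two sides and an independent prior on two-sided $R$-bounded valuations under which every $\beta$-BIC mechanism has approximation ratio at least $\ell/(60\beta)$.*

*Proof.* If $\ell<6$, any prior with positive optimum will do. Otherwise set
$$M=\lfloor\ell\rfloor-1,\qquad b=\lfloor k/2\rfloor,\qquad q=\min\Big\{1,\frac{M\ln k}{b}\Big\}.$$
As $kM+b\le n$, we can choose disjoint sets $A$ and $B$ of sizes $kM$ and $b$. The sides are $A$ and $N\setminus A$, and all agents outside $A$ have null valuations.

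For $i\in A$ and $j\in B$, draw independent Bernoulli variables $\xi_{ij}$ of mean $q$. Independently, label each $i\in A$ *broad* with probability $1/M$, and *narrow* otherwise. A broad agent values every member of $B$ at $R$. A narrow agent $i$ values $j\in B$ at $\xi_{ij}$. All other values are zero.

*The optimum.* The expected number of broad agents is $k$. Placing up to $k-b\ge k/2$ of them with $B$ and applying Lemma 2 gives
$$\mathbb E[\mathtt{OPT}]\ge Rbk/3.\tag{2}$$

*The narrow agents.* Associate with each outcome the set $F$ of pairs in $A\times B$ that share a coalition. Then $|F|\le kb$. The set $F$ is determined by recording, for each agent of $A\cup B$, the first member of $B$ in her coalition, if there is one. So there are at most $(b+1)^{kM+b}\le k^{2kM}$ possible sets $F$.

For a fixed $F$, the variable $Y_F=\sum_{(i,j)\in F}\xi_{ij}$ satisfies $\mathbb E[e^{Y_F}]\le(1+(e-1)q)^{kb}\le e^{2qkb}$. Hence
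$$\mathbb E[\max_FY_F]\le\ln\sum_F\mathbb E[e^{Y_F}]\le2kM\ln k+2qkb.$$
If $q<1$, the right side equals $4qkb$. If $q=1$, then $Y_F\le kb$ always. In both cases, under any mechanism, the expected total utility of the narrow agents satisfies
$$W_{\rm nar}\le4qkb.\tag{3}$$

*The broad agents.* Fix a $\beta$-BIC mechanism. Let $x_{ij}$ be the probability that $i\in A$ meets $j\in B$ when she declares the broad valuation and the other declarations are drawn from the prior. Put $S=\sum_{i,j}x_{ij}$. The broad agents have expected total utility $W_{\rm br}=RS/M$.

A narrow agent $i$ would obtain $\sum_j\xi_{ij}x_{ij}$ by declaring the broad valuation. Truthfully she must obtain at least $1/\beta$ times this amount. Averaging over her valuation and summing over $i$ yields $W_{\rm nar}\ge(1-1/M)\,qS/\beta$. Together with (3), this gives
$$W_{\rm br}\le\frac{4\beta Rkb}{M-1}.\tag{4}$$

By (2), (3) and (4),
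$$\frac{\mathbb E[SW]}{\mathbb E[\mathtt{OPT}]}\le12\left(\frac qR+\frac\beta{M-1}\right).$$
We have $M-1\ge\ell/2$. If $\ell\le R$, then $q/R\le1/\ell$. Otherwise $\ell^2\le Rk/\ln k$, and $b\ge k/3$ gives $q/R\le3\ell\ln k/(Rk)\le3/\ell$. The right side is thus at most $12(3+2\beta)/\ell\le60\beta/\ell$. $\square$

The term $n/k$ can be matched without reading the declarations.

**Mechanism $\mathcal M_1$.** *Order the agents uniformly at random, and cut the order into $\lfloor n/k\rfloor$ coalitions of size $k$ and at most one smaller coalition.*

**Proposition 4.** *For non-negative valuations, $\mathcal M_1$ is strategyproof and has approximation ratio at most $4n/k$.*

*Proof.* The declarations are ignored. An agent lies in a coalition of size $k$ with probability at least $1/2$. So two given agents meet with probability at least $\frac{k-1}{2(n-1)}\ge\frac k{4n}$. $\square$

By Theorem 3, $\mathcal M_1$ is optimal up to a constant factor whenever $Rk^3\ge n^2\ln n$ or $R\ge n/k$.

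We now turn to the term $\rho$. We describe a general scheme and bound its welfare, postponing incentives. The scheme has three parameters.

- An independent prior $P$ of finite support, possibly concentrated on one profile.
- A random *split* of $N$ into a set $A$ of *choosers* and a set $B$ of *passive* agents. Every arc that can occur under $P$ must go from $A$ to $B$ with probability at least $p>0$.
- For each split and each $h\in\{1,2\}$, *admission probabilities* $g_i(t)\in[\gamma,1]$, where $i\in A$, $t$ lies in the support of $P_i$, and $\gamma>0$.

Fix the split and $h$. A *state* $\mathbf t$ lists for each chooser either a valuation in her support or the symbol $\bot$, meaning that she is absent. Let $Q$ be the product distribution on states in which chooser $i$ has valuation $t$ with probability $P_i(t)g_i(t)$, and is absent with the remaining probability.

An outcome is *$1$-admissible* for a state if every absent chooser is alone. It is *$2$-admissible* if, in addition, no coalition contains two passive agents. An *$h$-rule* assigns to every state a lottery over $h$-admissible outcomes.

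A *type* is a pair $\theta=(i,t)$, where $t$ is a non-null valuation in the support of $P_i$. For the type of a chooser, let $q_\theta=P_i(t)g_i(t)$. Let $U_\theta(y)$ be her expected utility under the rule $y$, given $t_i=t$, when the rest of the state is drawn from $Q$. This linear function is not identically zero, since a rule may pair $i$ with a friend whenever neither is absent. A *Nash $h$-rule* is a Nash point for these functions and weights.

Put $\lambda_i(t)=1/U_{(i,t)}(y)$ for a Nash rule $y$, and $\lambda_i(t)=0$ if $t$ is null or $\bot$. Inequality (1) says that $y$ maximizes $\mathbb E[\sum_{i\in A}\lambda_i(t_i)u_i]$ among $h$-rules. A rule can be changed state by state, so we obtain the following property.

> $(*)$ In every state $\mathbf t$ of positive probability, every outcome in the support of $y(\mathbf t)$ maximizes $\sum_{i\in A}\lambda_i(t_i)u_i$ among the $h$-admissible outcomes.

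**Mechanism $\mathcal M_2$.**

1. *Draw the split, and independently draw $h\in\{1,2\}$ uniformly. Fix a Nash $h$-rule $y$, selected as a function of the split, $h$ and $Q$.*
2. *Admit each chooser $i$ independently with probability $g_i(d_i)$, and mark the other choosers absent.*
3. *Draw the outcome from $y$ at the resulting state.*

**Theorem 5.** *If the $R$-bounded valuations are drawn from $P$ and declared truthfully, the expected total utility $W$ of the choosers under $\mathcal M_2$ satisfies*
$$\mathbb E[\mathtt{OPT}]\le\frac{32\rho}{(p\gamma)^2}\,W.$$

*Proof.* We first construct an assignment that is used only in the analysis and does not depend on the split. Every agent starts with load $0$. Go through the types $(i,t)$ of all agents in any order. If some friend under $t$ has load less than $k$, assign the type to one such friend and add $P_i(t)$ to that friend's load.

Let $L$ be the set of assigned types and let $\tau=\sum_{(i,t)\in L}P_i(t)$. Let $H$ be the set of agents whose final load is at least $k$. Then:

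- every load is less than $k+1$;
- $k|H|\le\tau$;
- every type outside $L$ has all its friends in $H$.

Let $W_h$ be the expected total utility of the choosers given $h$, so that $W=(W_1+W_2)/2$. We bound $\tau$ by $W_2$, and then the optimum by $\tau$ and $W_1$.

**Lemma 6.** $p\gamma\,\tau\le16\,W_2$.

*Proof.* Fix a split, a state of positive probability, and an outcome in the support of the Nash $2$-rule at that state. Let $w$ be the total utility of the choosers in this outcome.

Call a chooser *engaged* if she is an endpoint of an arc that starts at a chooser and lies inside a coalition. Arcs have weight at least $1$, so at most $2w$ choosers are engaged. Removing a chooser who is not engaged from her coalition harms no chooser.

For $j\in B$, let $X_j$ count the admitted choosers whose type is assigned to $j$. We distinguish two kinds of passive agents $j$.

- *The coalition of $j$ contains $k-1$ engaged choosers.* Different passive agents are in different coalitions. So the sum of $k-1$ over these $j$ is at most $2w$.
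- *The coalition of $j$ contains fewer than $k-1$ engaged choosers.* Then every chooser counted in $X_j$ is engaged. Indeed, one who is not engaged lies outside the coalition of her friend $j$. We could move her into it, first isolating a chooser who is not engaged if it is full. She would gain and no chooser would lose, contradicting $(*)$. So the sum of $X_j$ over these $j$ is at most $2w$.

Thus $\sum_{j\in B}\min\{X_j,k-1\}\le4w$.

For a fixed split, $X_j$ is a sum of independent Bernoulli variables, one for each chooser. Its mean $\mu_j$ is at most the load of $j$, hence less than $k+1$. Lemma 2 gives
$$\mathbb E[\min\{X_j,k-1\}]\ge\mu_j\frac{k-1}{2k}\ge\frac{\mu_j}4.$$
A type $(i,t)$ assigned to $j$ contributes at least $\gamma P_i(t)$ to $\mu_j$ whenever $i\in A$ and $j\in B$. So the average of $\sum_{j\in B}\mu_j$ over splits is at least $p\gamma\tau$, and the lemma follows. $\square$

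**Lemma 7.** $p\gamma\,\mathbb E[\mathtt{OPT}]\le R\tau+\sqrt{Rk\,\tau\,W_1}$.

*Proof.* Fix a split, let $y$ be the Nash $1$-rule, and write $U_\theta=U_\theta(y)$. Sums over $\theta$ below range over types of choosers.

For each state, let $\mathcal C^*$ be a $1$-admissible outcome that maximizes the weight of the arcs from $A$ to $B$ inside coalitions. Let $\Gamma$ be the expectation of this weight under $Q$. One candidate for $\mathcal C^*$ is an optimal outcome of the whole game with the absent choosers isolated. Hence the average of $\Gamma$ over splits is at least $p\gamma\,\mathbb E[\mathtt{OPT}]$.

We compare $y$ with another rule $y'$. In a given state, let $S$ consist of $B\setminus H$ together with the admitted choosers outside $H$ whose type is in $L$. The rule $y'$ draws $\mathcal C$ from $y$. It then partitions $N\setminus S$ according to $\mathcal C$, and $S$ according to $\mathcal C^*$. The result is $1$-admissible.

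If a chooser has a type $\theta\notin L$, then neither she nor any of her friends belongs to $S$. Thus $U_\theta(y')=U_\theta$. Writing $w_\theta=U_\theta(y')$, inequality (1) therefore gives
$$\sum_{\theta\in L}q_\theta\frac{w_\theta}{U_\theta}\le\sum_{\theta\in L}q_\theta\le\tau.$$
Since $w_\theta\le Rk$, the Cauchy–Schwarz inequality yields
$$\sum_{\theta\in L}q_\theta w_\theta\le\Big(\sum_{\theta\in L}q_\theta\frac{w_\theta^2}{U_\theta}\Big)^{1/2}\Big(\sum_{\theta\in L}q_\theta U_\theta\Big)^{1/2}\le\Big(Rk\,\tau\sum_\theta q_\theta U_\theta\Big)^{1/2}.$$

Consider the arcs from $A$ to $B$ inside coalitions of $\mathcal C^*$. Each agent is incident to at most $k-1$ of them, so those with an endpoint in $H$ have total weight at most $Rk|H|\le R\tau$. Any other such arc starts at a chooser with a friend outside $H$, whose type must be in $L$. Both its endpoints then lie in $S$, and $y'$ keeps them together. Consequently
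$$\Gamma\le R\tau+\Big(Rk\,\tau\sum_\theta q_\theta U_\theta\Big)^{1/2}.$$
The average of $\sum_\theta q_\theta U_\theta$ over splits is $W_1$. The lemma follows by concavity of the square root. $\square$

Lemma 6 gives $\tau\le32W/(p\gamma)$, and also $W_1\le2W$. Substituting into Lemma 7,
$$\mathbb E[\mathtt{OPT}]\le\frac{32R}{(p\gamma)^2}W+\frac{8\sqrt{Rk}}{(p\gamma)^{3/2}}W\le\frac{32\rho}{(p\gamma)^2}W.$$
This proves Theorem 5. $\square$

Our first application needs no prior.

**Mechanism $\mathcal M_3$.** *Run $\mathcal M_2$ with $P$ concentrated on the declared profile and all admission probabilities equal to $1$. Make each agent a chooser independently with probability $1/2$.*

**Theorem 8.** *For $R$-bounded valuations, $\mathcal M_3$ is $e$-strategyproof and has approximation ratio at most $512\rho$.*

*Proof.* The ratio follows from Theorem 5 with $p=1/4$ and $\gamma=1$.

Fix the split and $h$. The declarations of passive agents are not used. The outcome is drawn from a Nash lottery for the declared utility functions of the choosers, over a set of outcomes that they cannot influence.

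Let $u$ and $u'$ be the true expected utilities of a chooser when she tells the truth and when she lies. Let $f$ and $f'$ be her retention factors in the two cases. By Lemma 1, $u\ge fu\ge f'u'\ge u'/e$. $\square$

The parameters $n$, $k$ and $R$ are public, so we may use whichever of $\mathcal M_1$ and $\mathcal M_3$ has the better guarantee. The resulting ratio $O(\min\{n/k,\rho\})$ is within $O(\sqrt{\log k})$ of Theorem 3, and within a constant factor when $R\ge k$. The same remark applies in the next two sections.

## 4 Two-sided valuations

Theorem 3 already applies to two-sided games. For the upper bound, we let the choosers be one side. They do not value each other, so isolating one of them has no effect on the rest.

**Mechanism $\mathcal M_4$.**

1. *Run $\mathcal M_2$ with $P$ concentrated on the declared profile, all admission probabilities equal to $1$, and a uniformly random side as the set of choosers.*
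2. *Let $f_i$ be the retention factor of chooser $i$ for the Nash lottery used in step 1. Independently move each chooser $i$ into a singleton with probability $1-f_i$.*

**Theorem 9.** *For two-sided $R$-bounded valuations, $\mathcal M_4$ is strategyproof and has approximation ratio at most $128e\rho$.*

*Proof.* Fix the side and $h$. Passive agents have no influence on the outcome. All friends of a chooser $i$ are passive, so her expected utility is $f_i$ times her expected utility in the Nash lottery. By Lemma 1, the truth maximizes this product.

For the ratio, apply Theorem 5 to step 1 with $p=1/2$ and $\gamma=1$. Step 2 preserves at least a $1/e$ fraction of each chooser's expected utility. $\square$

## 5 Random valuations

We now allow arbitrary arcs and assume a known independent prior. The lower bound is again Theorem 3.

The last step of $\mathcal M_4$ no longer works, since isolating a chooser also harms the choosers who value her. We therefore isolate agents *before* the outcome is selected, using the admission probabilities of $\mathcal M_2$. These probabilities and the Nash rule then depend on each other, and we obtain both from a fixed point.

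Fix a split and $h$. Given admission probabilities $g$ and a Nash $h$-rule $y$, define for each chooser $i$ and each $t$ in the support of $P_i$
$$X_i(t)=\mathbb E\Big[\sum_{j\in A\setminus\{i\}}\lambda_j(t_j)\,u_j(\mathcal C)\Big],\qquad\mathbf t_{-i}\sim Q_{-i},\quad\mathcal C\sim y(t,\mathbf t_{-i}).$$
This is the weighted utility of the other choosers when $i$ is admitted with declaration $t$. Let $U_i(t\to t')$ be her own expected utility when her valuation is $t$ and she is admitted with declaration $t'$.

The states $(t,\mathbf t_{-i})$ and $(t',\mathbf t_{-i})$ have the same admissible outcomes. Applying $(*)$ to the first state and averaging over $\mathbf t_{-i}$ gives
$$\lambda_i(t)\,U_i(t\to t')+X_i(t')\ \le\ \lambda_i(t)\,U_i(t\to t)+X_i(t).\tag{5}$$
The product $\lambda_i(t)U_i(t\to t)$ is $1$ for non-null $t$, and $0$ otherwise. In particular,
$$X_i(t')-X_i(t)\le1.\tag{6}$$

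**Lemma 10.** *There are admission probabilities $g_i(t)\in[1/e,1]$, and a Nash $h$-rule for them, such that for every chooser $i$ and every $t$ in the support of $P_i$,*
$$g_i(t)=\exp\Big(X_i(t)-\max_{t'}X_i(t')\Big).\tag{7}$$

*Proof.* We use Kakutani's fixed point theorem (see [6]). It states that a correspondence from a non-empty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are non-empty and convex.

Let $G$ be the cube of admission vectors with entries in $[1/e,1]$, and let $Y$ be the polytope of $h$-rules. Let $Y(g)$ be the set of Nash rules for $g$. The objective $\prod_\theta U_\theta^{q_\theta}$ is jointly continuous in $(g,y)$, since its exponents are bounded away from zero. It is also log-concave in $y$, and its maximum over $y$ is positive. Thus $Y(g)$ is non-empty and convex, and the graph of $g\mapsto Y(g)$ is compact. Every $U_\theta$ is continuous and positive on this graph, so all of them are bounded below there by some $\delta>0$.

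Extend the definition of $X_i(t)$ continuously to all of $G\times Y$ by using the weight $1/\max\{U_\theta,\delta\}$ for each type $\theta$. Define a continuous map $\varphi:G\times Y\to G$ by
$$\varphi(g,y)_i(t)=\max\Big\{\frac1e,\ \exp\Big(X_i(t)-\max_{t'}X_i(t')\Big)\Big\}.$$
The correspondence $(g,y)\mapsto\{\varphi(g,y)\}\times Y(g)$ has a fixed point $(g,y)$. There $y$ is a Nash rule for $g$, so the truncation at $\delta$ has no effect. By (6), neither has the truncation at $1/e$. Hence (7) holds. $\square$

**Mechanism $\mathcal M_5$.** *Run $\mathcal M_2$ with the given prior, making each agent a chooser independently with probability $1/2$. For each split and each $h$, use the admission probabilities and the rule of Lemma 10.*

**Theorem 11.** *For every independent prior of finite support on $R$-bounded valuations, $\mathcal M_5$ is BIC and has approximation ratio at most $512e^2\rho$.*

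*Proof.* The ratio follows from Theorem 5 with $p=1/4$ and $\gamma=1/e$.

Fix the split and $h$. Passive agents have no influence, and agents with null valuations have nothing to gain. A chooser $i$ with non-null valuation $t$ who declares $t'$ has expected utility $g_i(t')\,U_i(t\to t')$. By (5) and (7),
$$\frac{U_i(t\to t')}{U_i(t\to t)}\le1+X_i(t)-X_i(t')\le e^{X_i(t)-X_i(t')}=\frac{g_i(t)}{g_i(t')}.$$
So declaring $t$ is optimal. $\square$

## 6 Simple valuations

In this section we require exact strategyproofness on arbitrary games, without a prior. Theorem 3 with $R=1$ and $k=\lceil(n^2\ln n)^{1/3}\rceil$ gives the lower bound $\Omega((n/\log n)^{1/3})$.

For small $k$ we can use matchings. It is proved in [15, Section 6] that, for simple valuations, it is strategyproof to return a maximum weight matching for the weights $d_i(j)+d_j(i)$, with ties broken by a fixed order. The statement there concerns fractional hedonic games, whose utilities on matchings are exactly half of ours. The pairs inside the coalitions of any outcome can be divided into $k$ matchings, so this mechanism has ratio at most $k$.

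For intermediate $k$, we arrange that the probability that two choosers meet does not depend on the declarations. A chooser then only has to consider her passive friends, as in a two-sided game.

**Definition 1.** *Fix a split $(A,B)$. A* plan *with $s$ layers and width $a$ partitions $A$ into groups of size at most $a$. It gives each group $G$ a layer in $\{1,\dots,s\}$ and a set $B_G\subseteq B$ with $|G|+|B_G|\le k$. Groups in the same layer receive disjoint sets. The* value *of the plan for a chooser $i\in G$ is $\sum_{j\in B_G}v_i(j)$.*

A plan is not an outcome, since it may use a passive agent once in every layer. The next lemma converts it into a lottery.

**Lemma 12.** *Let $K=\max\{2a,\,s,\,\lceil4n/k\rceil\}$. For every plan with $s$ layers and width $a$, and all numbers $f_i\in[0,1]$ for $i\in A$, there is a lottery over outcomes with the following properties.*

1. *Any two choosers meet with probability exactly $1/(3K)$.*
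2. *A chooser $i\in G$ meets each member of $B_G$ with probability exactly $f_i/(3\sqrt{sK})$, and never meets any other passive agent.*

*Proof.* Pack the groups, without dividing them, into *rows* of capacity $K$. Open a new row only when the next group does not fit. Groups have size at most $K/2$, so every row except the last is more than half full. The number of rows is therefore at most $2n/K+1\le k/2+1\le k$.

The lottery runs one of the following three procedures, each with probability $1/3$. Agents that a procedure does not place remain alone.

(a) Select a uniformly random layer. Keep each chooser $i$ of that layer independently with probability $f_i\sqrt{s/K}$. For each group $G$ of the layer, form a coalition from $B_G$ and the kept members of $G$.

Let $\pi_{ij}$ be the probability that choosers $i$ and $j$ meet in (a). It equals $f_if_j/K$ if they belong to the same group, and $0$ otherwise.

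(b) Give the choosers in each row distinct positions in $\mathbb Z_K$, and draw $z\in\mathbb Z_K$ uniformly. The pairs of distinct choosers in the same row whose positions sum to $z$ form a matching. Turn each such pair $\{i,j\}$ into a coalition with probability $1-K\pi_{ij}$.

(c) Independently for each row, map its choosers into $K$ columns by a uniformly random injection. Each non-empty column becomes a coalition. Its size is at most the number of rows.

Two choosers in the same row meet in the three procedures with probabilities $\pi_{ij}$, $1/K-\pi_{ij}$ and $0$. For two choosers in different rows, the probabilities are $0$, $0$ and $1/K$. This proves the first property.

Choosers meet passive agents only in (a). The probability in the second property is thus $\frac13\cdot\frac1s\cdot f_i\sqrt{s/K}$, as claimed. $\square$

**Mechanism $\mathcal M_6$.** *The parameter is an integer $s$ with $1\le s\le k-1$. Make each agent a chooser independently with probability $1/2$. Then execute one of the following two branches, each with probability $1/2$.*

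1. *In a fixed order, assign each chooser to the first of her declared passive friends to whom fewer than $s$ choosers have been assigned, if there is one. The choosers assigned to $j$ form a group with passive set $\{j\}$. Each unassigned chooser forms a group with an empty passive set. Apply Lemma 12 to this plan, which has one layer and width $s$, with all $f_i=1$.*
2. *Select a Nash lottery over the plans with $s$ layers and width $k$, using only the plan values declared by the choosers. Draw a plan from it. Apply Lemma 12 to this plan, with the retention factors of the Nash lottery as the numbers $f_i$.*

**Theorem 13.** *For simple valuations, $\mathcal M_6$ is strategyproof and has approximation ratio*
$$O\left(\frac ks\sqrt{s+\frac nk}\ +\ \sqrt{s\Big(k+\frac nk\Big)}\right).$$

*Proof.* In the two branches, Lemma 12 is applied with
$$K_1=\max\{2s,\lceil4n/k\rceil\}\qquad\text{and}\qquad K_2=\max\{2k,\lceil4n/k\rceil\}.$$

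We first prove strategyproofness. Fix the split and the branch. The declarations of passive agents are ignored. By Lemma 12, the expected utility that a chooser derives from other choosers does not depend on any declaration. It remains to consider her utility from passive agents.

In branch 1 this utility is her true plan value divided by $3\sqrt{K_1}$. That value is at most $1$, and it can equal $1$ only if a true passive friend is available at her turn. In that case the truth achieves it.

In branch 2 this utility is $f_i/(3\sqrt{sK_2})$ times her true expected plan value. By Lemma 1, the truth maximizes it.

We now bound the welfare. Fix an optimal outcome $\mathcal C^*$. For a given split, let $\Gamma$ be the number of arcs from $A$ to $B$ inside its coalitions. The average of $\Gamma$ over splits is $\mathtt{OPT}/4$.

Let $L$ be the set of choosers assigned in branch 1, and let $\tau=|L|$. Let $H$ be the set of passive agents who receive $s$ choosers there. Then $|H|\le\tau/s$, and every chooser outside $L$ has all her passive friends in $H$.

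Let $U_i$ be the expected plan value of chooser $i$ in the Nash lottery of branch 2, and let $V=\sum_iU_i$. For $i\in L$ we have $U_i>0$. Let $w_i$ be the number of her friends in $B\setminus H$ who share her coalition in $\mathcal C^*$, and put
$$S=\{i\in L:\ w_i\ge2U_i\}.$$

We construct another lottery over plans. Draw a plan from the Nash lottery, select a uniformly random layer, and make three changes:

- remove the choosers of $S$ from their groups;
- remove $B\setminus H$ from the passive sets of the selected layer;
- for each $C\in\mathcal C^*$, add to that layer the group $C\cap S$ with passive set $C\cap(B\setminus H)$.

After discarding empty groups, this is again a plan with $s$ layers and width $k$. A chooser outside $L$ keeps her value. A chooser $i\in L\setminus S$ has expected value at least $(1-1/s)U_i$. A chooser $i\in S$ has value $w_i$.

Inequality (1) now gives $\sum_{i\in S}(w_i/U_i-1)\le\tau/s$. By the definition of $S$, it follows that $\sum_{i\in S}w_i/U_i\le2\tau/s$. Since $w_i\le k$, the Cauchy–Schwarz inequality yields
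$$\sum_{i\in S}w_i\le\sqrt{\frac{2k\tau}s\,V}\le\frac{k\tau}s+\frac V2.$$
Moreover, $\sum_{i\in L\setminus S}w_i\le2V$. All remaining arcs counted in $\Gamma$ end in $H$, so there are at most $k\tau/s$ of them. Altogether,
$$\Gamma\le\frac{2k\tau}s+3V.$$

On the other hand, by Lemmas 1 and 12, the expected welfare of $\mathcal M_6$ for this split is at least
$$\frac{\tau}{6\sqrt{K_1}}+\frac{V}{6e\sqrt{sK_2}}.$$
Averaging over splits bounds the ratio by $\max\{48k\sqrt{K_1}/s,\ 72e\sqrt{sK_2}\}$. $\square$

**Corollary 14.** *For simple valuations and every $2\le k\le n$, there is a strategyproof mechanism with approximation ratio $O(n^{4/9})$.*

*Proof.* If $k\le n^{4/9}$, use the matching mechanism. If $k\ge n^{5/9}$, use $\mathcal M_1$. Otherwise use $\mathcal M_6$ with $s=\lfloor n^{1/3}\rfloor$. Then $s\le k-1$, $s\le n/k$ and $k+n/k\le2n^{5/9}$. The two terms in Theorem 13 are $O(\sqrt{nk}/n^{1/3})$ and $O(\sqrt{n^{1/3}n^{5/9}})$, and both are $O(n^{4/9})$. $\square$

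## 7 Conclusion and future work

For simple valuations and coalitions of size at most $k$, truthfulness costs a factor $\min\{\sqrt k,n/k\}$, up to $O(\sqrt{\log k})$. We proved this for strategyproofness in two-sided games, and for Bayesian incentive compatibility with independent priors and $e$-strategyproofness in arbitrary games.

We have not shown that the same ratio is achievable with exact strategyproofness in arbitrary games. For the worst $k$, the optimal ratio there lies between $\Omega((n/\log n)^{1/3})$ and $O(n^{4/9})$. By Theorem 8, a lower bound of larger order than $\sqrt k$ would have to exploit lies that gain at most a factor $e$.

Three further questions remain. The first is to remove the factor $\sqrt{\log k}$ between our bounds. The second is whether a deterministic strategyproof mechanism can achieve ratio $o(k)$ for simple valuations. The third concerns computation: our mechanisms optimize over exponentially many outcomes or plans, and we do not know the best truthful ratio attainable in polynomial time.
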